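\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\title{Necessary and Sufficient Riemannian Contraction Certificates\\
for Non-Smooth Discrete-Time Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Zhong, Hu and Zhang gave a Jacobian-free inequality under which a non-smooth discrete-time system contracts in a continuous Riemannian metric. Their condition is not necessary: it rejects a scalar ReLU system that reaches its equilibrium in two steps. This paper weakens the condition so that it becomes necessary and sufficient. The metric is allowed to be discontinuous, and on a set of measure zero the inequality is imposed only along a field of subspaces. We prove that the weaker condition still gives contraction, with no loss in the rate. Conversely, if a locally Lipschitz system in dimension $n$ contracts at rate $\lambda$ in any distance locally equivalent to the Euclidean one, then it satisfies the condition at every rate $\rho\in(\lambda,1)$, with a Riemannian metric that distorts lengths by at most $\sqrt{n/(1-\lambda^2/\rho^2)}$. In this bound $n$ cannot be replaced by any number below $n-1$, and the rate $\rho=\lambda$ is in general impossible with bounded distortion. We also extend the equivalence between incremental exponential stability and Riemannian contraction from $C^1$ to all locally Lipschitz dynamics. Finally, for ReLU-controlled systems on bounded convex domains, we show that neural metrics become a complete family of certificates once they receive finitely many activation patterns of the controller as inputs.
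\end{abstract}

\section{Introduction}
Contraction analysis proves that the trajectories of a system approach one another by exhibiting a metric in which the dynamics shortens curves \citep{lohmiller1998,forni2014}. Such metrics can now be learned from data and then formally verified \citep{fitzsimmons2024,li2025,harapanahalli2026,preciado2026}. For smooth dynamics the search is backed by converse theorems, which guarantee that there is a metric to find \citep{giesl2015,tran2019}. In particular, \citet[Theorem 15]{tran2019} prove that a continuously differentiable discrete-time system has a uniformly bounded Riemannian contraction metric exactly when it is incrementally exponentially stable.

Closed loops with ReLU controllers are not continuously differentiable. For such systems \citet[Theorem 3]{li2025} replace the Jacobian inequality by an inequality between finite differences, which a neural network verifier can check; see also the tutorial \citet{li2026}. Their theorem is a sufficient condition only. The results in the other direction that we know for non-smooth systems answer different questions. Incremental Lyapunov functions \citep[Theorem 9]{tran2019} require no smoothness of the dynamics, but they are general functions of two states and do not give a Riemannian metric. The converse of \citet{burden2018} for hybrid systems starts from a given family of norms and recovers the infinitesimal conditions in those norms. To our knowledge, it has not been settled whether a non-smooth contracting system must have a Riemannian certificate at all.

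There are two obstacles. A continuous metric has to serve all the Jacobians that meet at a kink, even if no trajectory switches freely among them. A discontinuous metric avoids this, but then an inequality that holds almost everywhere proves nothing, because the dynamics may send an open set into a null set. We overcome both with the tangent fields of geometric measure theory \citep{acp2010,alberti2016}, which record the directions in which curves can run inside a null set. The contributions are as follows.

\begin{itemize}
\item We give a \textbf{necessary and sufficient} form of the theorem of \citet{li2025} (Theorem~\ref{thm:main}). It covers every locally Lipschitz system, with no piecewise structure, invertibility or compactness. It also shows that any contraction metric locally equivalent to the Euclidean one can be replaced by a Riemannian one, at an arbitrarily small cost in the rate.
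\item We bound the distortion and the condition number of the resulting metric, and prove \textbf{nearly matching lower bounds} (Theorem~\ref{thm:sharp}). The worst-case squared distortion lies between $n-1$ and $n$ times $(1-\lambda^2/\rho^2)^{-1}$.
\item We find the best rate that continuous metrics can certify in a region of attraction (Theorem~\ref{thm:cont}), and we give a \textbf{complete neural parametrization} for ReLU-controlled systems whose verification condition has one additional clause (Theorem~\ref{thm:nn}).
\end{itemize}

\section{Preliminaries}\label{sec:prelim}
\paragraph{Notations} We study the system
\begin{equation}\label{eq:system}
x_{k+1}=f(x_k)
\end{equation}
on an open, connected, forward invariant set $\X\subset\R^n$, and $f^k$ is the $k$-th iterate of $f$. The Euclidean norm is $\norm{\cdot}$, the positive definite matrices form the set $\mathbb{S}^{n\times n}_{++}$, and $\norm{v}_P=\sqrt{v^\top Pv}$. The closed infinity-norm ball is $B(x;\epsilon)$. A \emph{curve} is a Lipschitz map from a compact interval into $\X$.

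A map $F$ is \emph{differentiable at $x$ along a subspace $W$}, with derivative $A$, if $F(x+v)=F(x)+Av+o(\norm{v})$ as $v\to0$ in $W$. For locally Lipschitz $F$ this is equivalent to $(F(x+hv)-F(x))/h\to Av$ as $h\to0$ for each $v\in W$, because these quotients are uniformly Lipschitz in $v$.

\paragraph{Contraction Metrics} A metric $d$ on $\X$ is \emph{regular} if each point lies in an open ball $U\subset\X$ on which $\alpha\norm{x-y}\le d(x,y)\le\beta\norm{x-y}$, with $\alpha,\beta>0$ depending on $U$. The length $L_d(\gamma)$ of a curve is the supremum of $\sum_i d(\gamma(t_i),\gamma(t_{i+1}))$ over partitions.

A \emph{metric field} is a Borel map $M:\X\to\mathbb{S}^{n\times n}_{++}$ such that $M$ and $M^{-1}$ are locally bounded. It defines
\[
L_M(\gamma)=\int\norm{\gamma'(t)}_{M(\gamma(t))}\,dt,\qquad
d_M(x,y)=\inf\{L_M(\gamma):\gamma\text{ joins $x$ to $y$}\}.
\]
The local bounds make $d_M$ a regular metric. For continuous $M$, inscribing polygons shows that $d_M$ is unchanged if only piecewise regular $C^1$ curves are allowed, as in \citet{li2025}. The distance $d_I(x,y)$ equals $\norm{x-y}$ whenever the segment from $x$ to $y$ lies in $\X$.

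\begin{definition}
Let $0<\lambda<1$. The system~\eqref{eq:system} is \textbf{contracting} in a metric $d$ with rate $\lambda$ if $d(f(x),f(y))\le\lambda d(x,y)$ on $\X$. It is \textbf{incrementally exponentially stable}, written $\mathrm{IES}(C,\lambda)$, if
\[
\norm{f^k(x)-f^k(y)}\le C\lambda^k d_I(x,y)\qquad\text{for all }x,y\in\X,\ k\ge0.
\]
\end{definition}

\noindent On a convex domain this is the usual notion of incremental exponential stability. The result we improve is the following.

\begin{theorem}[\citealp{li2025}]\label{thm:li}
Let $f$ be continuous and let $M:\X\to\mathbb{S}^{n\times n}_{++}$ be uniformly continuous, with $M\succeq\mu I$ for some $\mu>0$. Suppose that, for some $\epsilon>0$ and $\rho\in(0,1)$,
\begin{equation}\label{eq:secant}
\norm{f(x)-f(y)}_{M(f(x))}\le\rho\,\norm{x-y}_{M(x)}
\end{equation}
for all $x\in\X$ and $y\in B(x;\epsilon)\cap\X$. Then the system is contracting in $d_M$, with any rate $\rho'\in(\rho,1)$.
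\end{theorem}

\noindent These hypotheses force $f$ to be locally Lipschitz, since $M$ is locally bounded and $M\succeq\mu I$. A continuous map that contracts in a regular metric is also locally Lipschitz. Nothing is therefore lost by our standing assumption that \emph{$f$ is locally Lipschitz on $\X$}.

\paragraph{Two Classical Tools} The Arsenin--Kunugui theorem \citep[Theorem 18.18]{kechris1995} implies the following. If $Y$ is a Polish space and $\mathcal{D}\subset\X\times Y$ is Borel with compact sections $\mathcal{D}_x$, then $\{x:\mathcal{D}_x\ne\emptyset\}$ is Borel, and on this set a point of $\mathcal{D}_x$ can be chosen as a Borel function of $x$.

John's theorem \citep{john1948} says that the unit ball of a norm $p$ on $\R^n$ contains a unique ellipsoid $\{\norm{v}_Q\le1\}$ of maximal volume, and that $p\le\norm{\cdot}_Q\le\sqrt n\,p$. By uniqueness and compactness, $Q$ depends continuously on $p$.

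\section{Characterizing Contraction for Non-Smooth Dynamics}\label{sec:theory}
We keep inequality~\eqref{eq:secant}, drop the continuity of $M$, and reduce the set of pairs $(x,y)$ on which the inequality is tested.

\begin{definition}\label{def:cert}
A \textbf{tangent field} assigns a subspace $T(x)\subset\R^n$ to each $x\in\X$, so that the orthogonal projection $\Pi(x)$ onto $T(x)$ is Borel and every curve satisfies $\gamma'(t)\in T(\gamma(t))$ for almost every $t$. A \textbf{certificate with rate $\rho$} is a metric field $M$ together with a tangent field $T$ such that every $x\in\X$ has a radius $\epsilon(x)>0$ for which
\[
\eqref{eq:secant}\text{ holds for all }y\in B(x;\epsilon(x))\cap\X\text{ with }y-x\in T(x).
\]
\end{definition}

\noindent The hypotheses of Theorem~\ref{thm:li} give a certificate with $T\equiv\R^n$. For any tangent field, Fubini's theorem on coordinate lines shows that $T(x)=\R^n$ almost everywhere. Directions are thus removed only on a null set.

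\begin{theorem}\label{thm:main}
Let $0<\lambda<\rho<1$ and $\theta=\lambda^2/\rho^2$.
\begin{enumerate}
\item[(a)] If $(M,T)$ is a certificate with rate $\rho$, then
\begin{equation}\label{eq:length}
L_M(f\circ\gamma)\le\rho\,L_M(\gamma)\qquad\text{for every curve }\gamma,
\end{equation}
and the system is contracting in $d_M$ with rate $\rho$. If also $\mu I\preceq M\preceq\kappa\mu I$ with $\mu>0$, it is $\mathrm{IES}(\sqrt\kappa,\rho)$.
\item[(b)] If the system is $\mathrm{IES}(C,\lambda)$, it has a certificate with rate $\rho$ such that
\[
I\preceq M(x)\preceq\Big(1+\frac{C^2\theta}{1-\theta}\Big)I\qquad\text{for all }x\in\X.
\]
\item[(c)] If the system is contracting with rate $\lambda$ in a regular metric $d$, it has a certificate with rate $\rho$ such that
\[
L_d(\gamma)\le L_M(\gamma)\le\sqrt{\frac{n}{1-\theta}}\;L_d(\gamma)\qquad\text{for every curve }\gamma.
\]
\end{enumerate}
Hence a certificate with rate below one exists if and only if the system contracts in some regular metric. One with $M$ and $M^{-1}$ bounded exists if and only if the system is incrementally exponentially stable. In each equivalence the two infimal rates coincide.
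\end{theorem}

\noindent For $C^1$ dynamics, a metric as in (b) is given by the classical Lyapunov series $\sum_k\rho^{-2k}(Df^k)^\top Df^k$. We need a substitute for $Df$ that is defined at every point and obeys the chain rule along every curve. The idea of differentiating along a subspace of maximal dimension comes from \citet{acp2010}; related chain rules and differentiability theorems are due to \citet{ambrosio1990} and \citet{alberti2016}. We claim no novelty for the first lemma, and prove it in the Borel form that we use.

\begin{lemma}\label{lem:diff}
For every locally Lipschitz $F:\X\to\R^m$ there are a tangent field $T_F$ and a Borel map $A_F:\X\to\R^{m\times n}$ such that $F$ is differentiable at every $x$ along $T_F(x)$, with derivative $A_F(x)$. In particular, every curve satisfies $(F\circ\gamma)'=A_F(\gamma)\gamma'$ almost everywhere.
\end{lemma}

\noindent\textbf{Proof:} For $0\le r\le n$, let $\mathcal{D}^r$ consist of the triples $(x,\Pi,A)$ in which $\Pi$ is an orthogonal projection of rank $r$ and
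\[
\lim_{h\to0}\frac{F(x+h\Pi q)-F(x)}{h}=Aq\qquad\text{for all }q\in\R^n.
\]
It suffices to test rational $q$ and $h$, so $\mathcal{D}^r$ is Borel. Let $\Lambda$ be a Lipschitz constant of $F$ near $x$. On the section $\mathcal{D}^r_x$ we have $\norm{A}\le\Lambda$. If $(\Pi_j,A_j)\in\mathcal{D}^r_x$ converge to $(\Pi,A)$, then
\[
\limsup_{h\to0}\Big\lVert\frac{F(x+h\Pi q)-F(x)}{h}-Aq\Big\rVert
\le\Lambda\norm{\Pi q-\Pi_jq}+\norm{A_jq-Aq}\longrightarrow0 .
\]
So the sections are compact, and $\mathcal{D}^0_x$ is never empty. By the Arsenin--Kunugui theorem, the largest $r$ with $\mathcal{D}^r_x\neq\emptyset$ is a Borel function of $x$, and for this $r$ there is a Borel choice $(\Pi(x),A_F(x))\in\mathcal{D}^r_x$. Let $T_F(x)$ be the range of $\Pi(x)$. Then $F$ is differentiable at $x$ along $T_F(x)$, and along no subspace of larger dimension.

Suppose that $T_F$ is not a tangent field. Then for some curve $\gamma$ there is a set of times of positive measure at which $\gamma$ and $F\circ\gamma$ are differentiable and $\gamma'(t)\notin T_F(\gamma(t))$. For large $j$ put
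\[
\omega_j(t)=\sup\Big\{\frac{\norm{F(\gamma(t)+v)-F(\gamma(t))-A_F(\gamma(t))v}}{\norm{v}}:\ v\in T_F(\gamma(t)),\ 0<\norm{v}<\frac1j\Big\},
\]
with $\sup\emptyset=0$. This is measurable, since one may restrict to $v=\Pi(\gamma(t))q$ with $q$ rational, and $\omega_j\to0$ pointwise. By the theorems of Egorov and Lusin, our set of times contains a compact set $K$ of positive measure such that $\omega_j\to0$ uniformly on $K$ and the restrictions of $\Pi\circ\gamma$ and $A_F\circ\gamma$ to $K$ are continuous.

Let $t\in K$ be a density point of $K$, and write $x=\gamma(t)$, $u=\gamma'(t)$, $z=(F\circ\gamma)'(t)$. Fix $a\in\R$ and $w\in T_F(x)$. By density there are $t_h\in K$ with $t_h=t+ah+o(h)$ as $h\to0$. The vectors $w_h=\Pi(\gamma(t_h))w$ lie in $T_F(\gamma(t_h))$ and tend to $w$. Thus $x+h(au+w)=\gamma(t_h)+hw_h+o(h)$, and
\begin{align*}
F(x+h(au+w))&=F(\gamma(t_h)+hw_h)+o(h)\\
&=F(\gamma(t_h))+hA_F(\gamma(t_h))w_h+o(h)\\
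&=F(x)+h\big(az+A_F(x)w\big)+o(h).
\end{align*}
The first line uses the Lipschitz bound, the second uniform convergence on $K$, and the third the definition of $z$ and continuity on $K$. So $F$ is differentiable at $x$ along $T_F(x)\oplus\R u$, which contradicts maximality.

The chain rule follows because $F(\gamma(t+h))=F(\gamma(t)+h\gamma'(t))+o(h)$ wherever $\gamma'(t)$ exists. \done

\noindent The field $T_f$ need not be preserved by the dynamics. The next lemma shrinks it to a field that is.

\begin{lemma}\label{lem:inv}
Let $\G$ be a countable family of locally Lipschitz real functions on $\X$. There are a tangent field $T$ with projections $\Pi$, a Borel matrix field $A=A\Pi$, and Borel row vectors $A_\varphi$ for $\varphi\in\G$, such that at every $x\in\X$:
\begin{enumerate}
\item[(i)] $f$ and each $\varphi\in\G$ are differentiable along $T(x)$, with derivatives $A(x)$ and $A_\varphi(x)$;
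\item[(ii)] $A(x)T(x)\subset T(f(x))$;
\item[(iii)] for $k\ge1$, $f^k$ is differentiable along $T(x)$, with derivative $A_k(x):=A(f^{k-1}(x))\cdots A(x)$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof:} The common kernel of countably many Borel matrix fields $B_j(x)$ has a Borel projection, namely $\lim_{i\to\infty}(I+iH)^{-1}$ with $H=\sum_j2^{-j}B_j^\top B_j/(1+\norm{B_j}^2)$. In particular, a countable intersection of tangent fields is a tangent field. Using Lemma~\ref{lem:diff}, set
\[
T_0=T_f\cap\bigcap_{\varphi\in\G}T_\varphi,\qquad J_0=I,\qquad J_{k+1}(x)=A_f(f^k(x))J_k(x),
\]
and define
\[
T(x)=\{v\in\R^n:\ J_k(x)v\in T_0(f^k(x))\text{ for all }k\ge0\}.
\]
This is again a common kernel, so its projection $\Pi$ is Borel. If $\gamma$ is a curve, then so is $f^k\circ\gamma$. Its velocity lies in $T_0(f^k(\gamma))$ almost everywhere, and by induction and Lemma~\ref{lem:diff} this velocity equals $J_k(\gamma)\gamma'$ almost everywhere. Hence $T$ is a tangent field.

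Put $A=A_f\Pi$. Then (i) holds because $T\subset T_0$, and (ii) follows from $J_k(f(x))A_f(x)=J_{k+1}(x)$. For (iii), let $v\in T(x)$ and suppose that $f^k(x+hv)=f^k(x)+hA_k(x)v+o(h)$. By (ii), $A_k(x)v\in T(f^k(x))$. Applying $f$, and using the Lipschitz bound and (i), gives the same expansion for $k+1$. \done

\begin{lemma}\label{lem:sum}
Let $T$, $\Pi$ and $A_k$ be as in Lemma~\ref{lem:inv}, and let $0<\lambda<\rho$. Let $Q$ be a metric field and $c$ a constant such that $\norm{A_k(x)v}_{Q(f^k(x))}\le c\lambda^k\norm{v}_{Q(x)}$ for all $x\in\X$, $v\in T(x)$ and $k\ge1$. Then $T$ and
\begin{equation}\label{eq:series}
M(x)=Q(x)+\sum_{k\ge1}\rho^{-2k}A_k(x)^\top Q(f^k(x))A_k(x)
\end{equation}
form a certificate with rate $\rho$.
\end{lemma}

\noindent\textbf{Proof:} Since $A_k=A_k\Pi$, the $k$-th term is at most $c^2(\lambda/\rho)^{2k}\,\Pi Q\Pi$. So the series converges, and $M\succeq Q$ is a metric field. From $A_k(f(x))A(x)=A_{k+1}(x)$ we obtain
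\[
A(x)^\top M(f(x))A(x)=\rho^2\big(M(x)-Q(x)\big).
\]
Fix $x$. For $y=x+v$ with $v\to0$ in $T(x)$, it follows that
\[
\norm{f(y)-f(x)}^2_{M(f(x))}=\rho^2\norm{v}_{M(x)}^2-\rho^2\norm{v}^2_{Q(x)}+o(\norm{v}^2).
\]
As $Q(x)$ is positive definite, \eqref{eq:secant} holds for all sufficiently small $v\in T(x)$. \done

\noindent\textbf{Proof of Thm~\ref{thm:main}:} \emph{Part (a).} Let $\gamma$ be a curve. For almost every $t$, both $\gamma$ and $f\circ\gamma$ are differentiable at $t$, and $v=\gamma'(t)$ lies in $T(x)$, where $x=\gamma(t)$. Since $f$ is Lipschitz near $x$,
\[
f(x+hv)-f(x)=h\,(f\circ\gamma)'(t)+o(h).
\]
Take $y=x+hv$ in~\eqref{eq:secant}, divide by $|h|$ and let $h\to0$. The matrices $M(x)$ and $M(f(x))$ do not depend on $h$, so
\begin{equation}\label{eq:speed}
\norm{(f\circ\gamma)'(t)}_{M(f(\gamma(t)))}\le\rho\,\norm{\gamma'(t)}_{M(\gamma(t))}.
\end{equation}
Integration gives~\eqref{eq:length}, and the infimum over $\gamma$ gives contraction in $d_M$. Under the global bounds on $M$,
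\[
\sqrt\mu\,\norm{f^k(x)-f^k(y)}\le d_M(f^k(x),f^k(y))\le\rho^kd_M(x,y)\le\rho^k\sqrt{\kappa\mu}\;d_I(x,y).
\]

\emph{Part (b).} Apply Lemma~\ref{lem:inv} with $\G=\emptyset$. Since $d_I(x,y)=\norm{x-y}$ for $y$ near $x$, item (iii) gives $\norm{A_k(x)v}\le C\lambda^k\norm{v}$ on $T(x)$. As $A_k=A_k\Pi$, we get $\norm{A_k(x)}\le C\lambda^k$. Lemma~\ref{lem:sum} with $Q=I$ gives the certificate, and the bounds follow by summing~\eqref{eq:series}.

\emph{Part (c).} We first describe $d$ by countably many scalar functions. Cover $\X$ by countably many bounded open balls $U_j\subset\X$ on which $\alpha_j\norm{x-y}\le d(x,y)\le\beta_j\norm{x-y}$. Let $\G_0$ consist of the functions $d(\cdot,z)$ for $z\in\X\cap\mathbb{Q}^n$, and of the functions
\[
\varphi_{ij}(x)=\inf_{z\in U_j}\big(\alpha_jz_i+d(x,z)\big),\qquad 1\le i\le n.
\]
They are all $1$-Lipschitz for $d$, and $\varphi_{ij}(x)=\alpha_jx_i$ on $U_j$. By contraction, every member of
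\[
\G=\{\lambda^{-k}\varphi\circ f^k:\ \varphi\in\G_0,\ k\ge0\}
\]
is $1$-Lipschitz for $d$, and so is locally Lipschitz. Apply Lemma~\ref{lem:inv} to $\G$ and define
\[
p_x(v)=\sup_{\varphi\in\G}|A_\varphi(x)\Pi(x)v|+\norm{v-\Pi(x)v}.
\]
For $x\in U_j$ the supremum lies between $\alpha_j\norm{\Pi(x)v}_\infty$ and $\beta_j\norm{\Pi(x)v}$. Thus $p_x$ is a norm, Borel in $x$, and equivalent to the Euclidean norm locally uniformly in $x$.

These norms contract. Let $v\in T(x)$ and $\varphi\in\G$, and put $\tilde\varphi=\lambda^{-1}\varphi\circ f\in\G$. Since $A(x)v\in T(f(x))$ and $\varphi$ is locally Lipschitz, differentiating $\varphi(f(x+hv))$ at $h=0$ gives $A_\varphi(f(x))A(x)v=\lambda A_{\tilde\varphi}(x)v$. Taking the supremum over $\varphi$,
\begin{equation}\label{eq:finsler}
p_{f(x)}(A(x)v)\le\lambda\,p_x(v)\qquad\text{for all }x\in\X,\ v\in T(x).
\end{equation}

These norms also compute $d$-length:
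\begin{equation}\label{eq:dlength}
L_d(\gamma)=\int p_{\gamma(t)}(\gamma'(t))\,dt .
\end{equation}
The argument is the standard one for metric derivatives \citep[Theorem 1.1.2]{ags2008}. Since $\G$ is countable and $T$ is a tangent field, the integrand equals $\sup_{\varphi\in\G}|(\varphi\circ\gamma)'(t)|$ almost everywhere. Let $\ell(t)$ be the $d$-length of $\gamma$ up to time $t$, which is a Lipschitz function. Increments of $\varphi\circ\gamma$ are bounded by those of $\ell$, so the integrand is at most $\ell'$ almost everywhere. This proves ``$\ge$''. For $s<t$ we have
\[
d(\gamma(s),\gamma(t))=\sup_{z\in\X\cap\mathbb{Q}^n}|d(\gamma(s),z)-d(\gamma(t),z)|\le\int_s^tp_{\gamma(\tau)}(\gamma'(\tau))\,d\tau,
\]
and summing over a partition proves ``$\le$''.

Now let $Q(x)$ be the matrix of the John ellipsoid of $p_x$. It is a metric field. For $v\in T(x)$ and $k\ge1$, Lemma~\ref{lem:inv}(ii) allows us to iterate~\eqref{eq:finsler}, and
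\[
\norm{A_k(x)v}_{Q(f^k(x))}\le\sqrt n\,p_{f^k(x)}(A_k(x)v)\le\sqrt n\,\lambda^kp_x(v)\le\sqrt n\,\lambda^k\norm{v}_{Q(x)}.
\]
Lemma~\ref{lem:sum} gives a certificate with rate $\rho$. Inserting the middle bound into~\eqref{eq:series} yields
\[
p_x(v)^2\le\norm{v}^2_{M(x)}\le n\sum_{k\ge0}\theta^k\,p_x(v)^2=\frac{n}{1-\theta}\,p_x(v)^2\qquad\text{for }v\in T(x).
\]
With~\eqref{eq:dlength} this proves (c). The final statements of the theorem follow from (a)--(c), because $d_M$ is regular and $\rho$ may be taken arbitrarily close to $\lambda$. \done

\noindent The bounds in (b) and (c) diverge as $\rho\downarrow\lambda$. The next theorem shows that this is unavoidable and that the constants are almost exact. It applies to every metric field that satisfies~\eqref{eq:length}, and hence to every certificate.

\begin{theorem}\label{thm:sharp}
Let $n\ge2$, $\X=\R^n$, $C>1$ and $\lambda,\eta\in(0,1)$. For $\rho\in[\lambda,1)$ write $\theta=\lambda^2/\rho^2$.
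\begin{enumerate}
\item[(a)] There is an $\mathrm{IES}(C,\lambda)$ system such that, for every such $\rho$, any metric field with~\eqref{eq:length} and $I\preceq M\preceq\kappa I$ satisfies
\[
(1-\theta)\,\kappa\ge(1-\eta)^2(C^2-1)\,\theta .
\]
\item[(b)] There is a system contracting with rate $\lambda$ in $d(x,y)=\norm{x-y}_\infty$ such that, for every such $\rho$, any metric field with~\eqref{eq:length} and $L_d\le L_M\le D\,L_d$ satisfies
\[
(1-\theta)\,D^2\ge(1-\eta)^2(n-1).
\]
\end{enumerate}
In particular, no finite $\kappa$ or $D$ is possible when $\rho=\lambda$.
\end{theorem}

\noindent\textbf{Proof:} We build a map that folds the first coordinate, so that each point is reached from many directions. Let $m=2^n-1$ and divide each block $[jm,(j+1)m]$, $j\in\mathbb{Z}$, into $m$ unit intervals. Let $\zeta:\R\to\R$ be continuous, with $\zeta(jm)=j$ and slopes $+1,-1,\dots,+1$ on the intervals of each block. Each of the $2^{n-1}$ increasing intervals of block $j$ is mapped onto $[j,j+1]$. Let $u:\R\to\R^{n-1}$ be continuous, constant on the decreasing intervals, and affine on the increasing ones, with slopes that run through all of $\{\pm1\}^{n-1}$ in each block. For $c>0$ define
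\[
f(a,b)=\lambda\big(\zeta(a),\ (1-\eta)c\,u(a)+\eta b\big),\qquad(a,b)\in\R\times\R^{n-1}.
\]

Suppose that $M$ satisfies~\eqref{eq:length}, that its diagonal entries are at least $1$ almost everywhere, and that $S=\operatorname*{ess\,sup}M_{11}$ is finite. Apply~\eqref{eq:length} to all segments parallel to the first axis. By Lebesgue differentiation and Fubini's theorem,
\[
\norm{\partial_af(x)}^2_{M(f(x))}\le\rho^2M_{11}(x)\le\rho^2S
\]
outside a null set $Z$, which we take to contain the hyperplanes $a\in\mathbb{Z}$. As $f$ is Lipschitz, $f(Z)$ is null.

Let $y\notin f(Z)$ and $\xi\in\{\pm1\}^{n-1}$. Choose $a$ in an increasing interval on which $u'=\xi$, with $\lambda\zeta(a)=y_1$. Since $\eta>0$, we can solve for $b$ so that $x=(a,b)$ satisfies $f(x)=y$. Then $x\notin Z$ and $\partial_af(x)=\lambda(1,(1-\eta)c\,\xi)$. Averaging the last inequality over $\xi$ removes the off-diagonal entries of $M(y)$ and gives
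\[
\theta\Big(M_{11}(y)+(1-\eta)^2c^2\sum_{i\ge2}M_{ii}(y)\Big)\le S .
\]
Taking the essential supremum in $y$, we conclude that
\begin{equation}\label{eq:lower}
(1-\theta)S\ge\theta(1-\eta)^2c^2(n-1).
\end{equation}

For (a), take $c^2(n-1)=C^2-1$. The difference $(\Delta a_k,\Delta b_k)$ of two trajectories satisfies $|\Delta a_k|\le\lambda^k|\Delta a_0|$ and, by induction,
\[
\norm{\Delta b_k}\le\lambda^k\Big((1-\eta^k)\sqrt{C^2-1}\,|\Delta a_0|+\eta^k\norm{\Delta b_0}\Big).
\]
By convexity, $\norm{\Delta b_k}^2\le\lambda^{2k}\big((C^2-1)|\Delta a_0|^2+\norm{\Delta b_0}^2\big)$. So the system is $\mathrm{IES}(C,\lambda)$, and the claim follows from~\eqref{eq:lower} and $\kappa\ge S$.

For (b), take $c=1$, so that $f$ is $\lambda$-Lipschitz in the infinity norm. Applied to segments, $L_d\le L_M\le DL_d$ shows that each fixed $v$ satisfies $\norm{v}_\infty\le\norm{v}_{M(x)}\le D\norm{v}_\infty$ for almost every $x$. Coordinate vectors give $M_{ii}\ge1$, and averaging over $v\in\{\pm1\}^n$ gives $\operatorname{tr}M\le D^2$. Hence $D^2\ge S+n-1$, and~\eqref{eq:lower} gives the claim. \done

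\section{Methodology}\label{sec:method}
A learning method needs a family of metrics with finitely many parameters. We first determine how far continuous metrics reach, and then give a parametrization that removes their limitation for ReLU controllers. In this section $\X$ is bounded, and $f$ is defined and locally Lipschitz on $\R^n$.

\subsection{The Reach of Continuous Metrics}
As in the experiments of \citet{li2025}, consider a domain inside a region of attraction. Multiplying a constant metric by the exponential of a Lyapunov-type function is a familiar device in the smooth theory (see the review by \citealp{giesl2022}). It also works for~\eqref{eq:secant}.

\begin{theorem}\label{thm:cont}
Let $x^*\in\X$ be a fixed point that attracts every point of $\overline{\X}$, and put
\[
\rho_c=\inf_{P\in\mathbb{S}^{n\times n}_{++}}\ \lim_{r\downarrow0}\ \sup_{\substack{x,y\in B(x^*;r)\\x\ne y}}\frac{\norm{f(x)-f(y)}_P}{\norm{x-y}_P}.
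\]
Let $0<\rho<1$. If $\rho>\rho_c$, the hypotheses of Theorem~\ref{thm:li} can be met on all of $\X$ with rate $\rho$. If $\rho<\rho_c$, no certificate with rate $\rho$ has $M$ continuous at $x^*$.
\end{theorem}

\noindent\textbf{Proof:} Suppose that a certificate has $M$ continuous at $x^*$, and let $P=M(x^*)$. Applying~\eqref{eq:length} to segments in $B(x^*;r)$ gives $\norm{f(x)-f(y)}_P\le(\rho+o(1))\norm{x-y}_P$ on that ball as $r\to0$. Thus $\rho\ge\rho_c$.

Now let $\rho>\rho_c$. Choose $P$ and $r>0$ so that $f$ is $\rho$-Lipschitz for $\norm{\cdot}_P$ on $E_{3r}$, where $E_s=\{x:\norm{x-x^*}_P<s\}$. Let $\Lambda\ge1$ be a Lipschitz constant of $f$ on $\overline\X$ in the same norm. Choose a continuous $\psi\ge0$ that vanishes on $E_r$ and equals $\log(\Lambda/\rho)$ outside $E_{2r}$. The set $E_r$ is forward invariant, so its preimages under the maps $f^k$ form an increasing open cover of $\overline\X$. By compactness, $V=\sum_{k\ge0}\psi\circ f^k$ is a finite sum on $\overline\X$. Hence $M=e^{2V}P\succeq P$ is uniformly continuous on $\X$.

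Since $V\circ f=V-\psi$, inequality~\eqref{eq:secant} reads
\[
e^{-\psi(x)}\norm{f(x)-f(y)}_P\le\rho\norm{x-y}_P .
\]
For $x\notin E_{2r}$ this holds by the choice of $\psi$. For $x\in E_{2r}$ it holds as soon as $B(0;\epsilon)\subset\{v:\norm{v}_P<r\}$, because then $y\in E_{3r}$. \done

\noindent In this setting, therefore, Theorem~\ref{thm:li} applies exactly when $f$ is a contraction near $x^*$ in a single quadratic norm. If it is not, no continuous metric network can succeed, whatever its size.

\subsection{Complete Neural Network based Contraction Metrics}
Let $f(x)=g(x,\pi(x))$, where $g$ is $C^1$ and $\pi$ is a ReLU or LeakyReLU network. Let $\sigma(x)$ be the binary vector that records which pre-activations of $\pi$ are positive at $x$. Freezing a pattern $s$ makes $\pi$ affine and gives a $C^1$ map $f_s:\R^n\to\R^n$, with $f(x)=f_{\sigma(x)}(x)$. The patterns along an $N$-step rollout form the word
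\[
\sigma_N(x)=\big(\sigma(x),\sigma(f(x)),\dots,\sigma(f^{N-1}(x))\big).
\]
We pass this word to a matrix-valued ReLU network $R$ and set
\begin{equation}\label{eq:param}
M(x)=I+R(x,\sigma_N(x))^\top R(x,\sigma_N(x)).
\end{equation}
For $N=0$ this is, up to scale, the parametrization of \citet{li2025}. Letting a quadratic form depend on a finite word of modes is an idea from switched linear systems \citep{lee2006,essick2014}. As in \citet{li2025}, put
\[
G(x,\delta)=\norm{f(x+\delta)-f(x)}^2_{M(f(x))}-\rho^2\norm{\delta}^2_{M(x)} .
\]
The verification condition is that, for all $(x,\delta)\in\X\times B(0;\epsilon)$,
\begin{equation}\label{eq:verify}
\big(G(x,\delta)\le0\big)\ \vee\ \big(x+\delta\notin\X\big)\ \vee\ \big(\sigma_{N+1}(x+\delta)\ne\sigma_{N+1}(x)\big).
\end{equation}
The last clause is new, and plays the role of the tangent field. The radius $\epsilon$ does not depend on $x$.

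\begin{theorem}\label{thm:nn}
Let $0<\lambda<\rho<1$.
\begin{enumerate}
\item[(a)] If~\eqref{eq:verify} holds for some $N$, $R$ and $\epsilon>0$, then the system is contracting in $d_M$ with rate $\rho$ and is incrementally exponentially stable with rate $\rho$.
\item[(b)] Suppose that $d_I(x,y)\le q\norm{x-y}$ on $\X$, as holds with $q=1$ for convex $\X$. If the system is $\mathrm{IES}(C,\lambda)$ and $qC\lambda^{N+1}<\rho^{N+1}$, then~\eqref{eq:verify} holds for some ReLU network $R$ and some $\epsilon>0$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof:} (a) The field $M$ is Borel and bounded, and $M\succeq I$. Given a curve $\gamma$, partition its time interval according to the value of $\sigma_{N+1}(\gamma(t))$. Each of the finitely many parts has at most countably many isolated points. So almost every $t$ is a point of differentiability of $\gamma$ and $f\circ\gamma$ and is a limit of times $t_j\ne t$ in its own part. By~\eqref{eq:verify}, $G(\gamma(t),\gamma(t_j)-\gamma(t))\le0$ for large $j$. Dividing by $(t_j-t)^2$ and passing to the limit gives~\eqref{eq:speed}. The rest is as in Theorem~\ref{thm:main}(a).

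(b) For a word $w=(w_0,\dots,w_{N-1})$ and $k\le N$, let $f_w^k=f_{w_{k-1}}\circ\dots\circ f_{w_0}$. Define the continuous function
\[
R_0(x,w)=\Big(\sum_{k=1}^N\rho^{-2k}Df^k_w(x)^\top Df_w^k(x)\Big)^{1/2},
\]
and let $M_0$ and $G_0$ be the corresponding metric and test function. Suppose that $x$ and $x+\delta$ lie in $\X$ and have the same word $\sigma_{N+1}$, and write $\Delta_k=f^k(x+\delta)-f^k(x)$. These two points share the word $\sigma_N$, and so do their images. The finitely many maps $f_s$ and $f_w^k$ are $C^1$, and $\X$ is bounded. Hence $\Delta_1=O(\norm\delta)$ and, uniformly over such pairs,
\begin{align*}
\norm{\delta}^2_{M_0(x)}&=\sum_{k=0}^N\rho^{-2k}\norm{\Delta_k}^2+o(\norm\delta^2),\\
\norm{\Delta_1}^2_{M_0(f(x))}&=\sum_{k=0}^N\rho^{-2k}\norm{\Delta_{k+1}}^2+o(\norm\delta^2).
\end{align*}
The sums telescope in $G_0$, leaving
\[
G_0(x,\delta)=\rho^{-2N}\norm{\Delta_{N+1}}^2-\rho^2\norm\delta^2+o(\norm\delta^2).
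\]
Since $\norm{\Delta_{N+1}}\le qC\lambda^{N+1}\norm\delta$, there are $\epsilon,\tau>0$ such that $G_0\le-\tau\norm\delta^2$ for all such pairs with $\delta\in B(0;\epsilon)$.

ReLU networks approximate continuous functions uniformly on compact sets \citep{leshno1993}. We may therefore choose $R$ uniformly close to $R_0$ on the product of $\overline\X$ with the finite set of words. Because $\Delta_1=O(\norm\delta)$, a close enough choice gives $|G-G_0|\le\tau\norm\delta^2$ for all the pairs above. This proves~\eqref{eq:verify}. \done

\noindent\textbf{Remark:} Theorem~\ref{thm:nn} says that a valid network exists. It does not say that training finds it, or that a given verifier proves~\eqref{eq:verify} in finite time. We report no numerical experiments.

\section{Examples}\label{sec:examples}
Two small systems explain the form of Definition~\ref{def:cert}. The first shows that both of its relaxations are needed. The second shows that tangent fields cannot be replaced by an arbitrary null exceptional set.

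\medskip\noindent\textbf{Deadbeat ReLU System.} Let $f(x)=-2\max(x,0)$ on $\X=(-2,1)$. Then $f^2=0$, so the system is $\mathrm{IES}(2/\lambda,\lambda)$ for every $\lambda\in(0,1)$. At $x=0$ and $y>0$, inequality~\eqref{eq:secant} reads $2\le\rho$, whatever $M$ is. Thus Theorem~\ref{thm:li} does not apply, and allowing discontinuous $M$ is not enough. Restricting directions is not enough either: here $\rho_c=2$, so by Theorem~\ref{thm:cont} every certificate with rate below one is discontinuous at $0$. With both relaxations, any $\rho\in(0,1)$ is certified by
\[
M(x)=\begin{cases}1,&x\le0,\\4/\rho^2,&x>0,\end{cases}
\qquad
T(x)=\begin{cases}\{0\},&x=0,\\\R,&x\ne0.\end{cases}
\]
This $T$ is a tangent field, because a curve has zero velocity almost everywhere on $\gamma^{-1}(0)$. The metric has the form~\eqref{eq:param} with $N=1$.

\medskip\noindent\textbf{Unstable System with a Collapsing Direction.} Let $f(a,b)=(0,2b)$ on $\R^2$. Put $M=I$ on the line $a=0$ and $M=16I$ elsewhere. Then~\eqref{eq:secant} holds with $\rho=1/2$ for every $x$ off this line and every $y$, although trajectories diverge. Definition~\ref{def:cert} rejects this metric. Curves can run along the line, so every tangent field contains $(0,1)$ at almost every point of the line, and there~\eqref{eq:secant} fails in that direction.

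\section{Conclusion}
With Borel metrics and tangent fields, the Jacobian-free inequality of \citet{li2025} characterizes contraction in regular metrics and incremental exponential stability for all locally Lipschitz discrete-time systems, and it recovers their optimal rates. The worst-case cost of using a Riemannian metric is determined up to a factor $\sqrt{n/(n-1)}$ in distortion. For ReLU-controlled systems on bounded convex domains, the discontinuities that are needed are described by finitely many activation patterns of the controller.

\end{document}
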